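# Parsimony of Power-Conditional-Expected-Posterior Priors: When Do Random Imaginary Data Select Smaller Models?

Claude

*Autonomous unpublished manuscript*

**Summary:** The power-conditional-expected-posterior (PCEP) prior is more dispersed than Zellner's $g$-prior with $g=n$, and is regarded as more parsimonious. We ask whether it is so on every data set. We compare maximum a-posteriori models in normal regression with unknown variance, $n\ge7$ and equal model probabilities. The PCEP prior never selects the larger model if $R^2<1-q^*$, for an explicit $q^*\sim\log n/(n\log4)$, and this bound is sharp. For $g\ge7$, no non-degenerate, scale-equivariant law for the imaginary data, chosen independently of the covariates, makes the $g$-prior more parsimonious on all data sets. The same obstruction applies to mixtures of $g$-priors that use one hyperprior for all models. Given a fixed $g$ and any other mixture, each selects the larger model on some data set. For large $n$ this is also true of any two mixtures under which $g$, or $g/n$, has different limit laws on $(0,\infty)$. Finally, for orthogonal designs of dimension proportional to $n$ and data generated from Zellner's prior, the PCEP prior makes more false inclusions than Zellner's once the true model has $cn/\log n$ covariates with $c>\log4$.

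## 1 Introduction

Default priors for Bayesian variable selection are often ranked by the size of the models they support. The usual argument rests on the paradox of Lindley (1957) and Bartlett (1957): a more dispersed prior charges more for each parameter; see also Dellaportas, Forster and Ntzoufras (2012). For the $g$-prior (Zellner 1986) with *known* variance this argument is exact. George and Foster (2000) showed that the maximum a-posteriori (MAP) model then minimizes a penalized sum of squares. With equal model probabilities the penalty per covariate is $(1+g^{-1})\log(1+g)$, which increases with $g$.

Fouskakis and Ntzoufras (2016) introduced the PCEP prior by randomizing the imaginary data that underlie the $g$-prior, following Pérez and Berger (2002). They proved that its covariance matrix has a larger determinant than that of Zellner's prior with $g=n$. In examples they found it more parsimonious than both that prior and the hyper-$g$ prior of Liang et al. (2008). They also expected it to stay more parsimonious than the hyper-$g$ prior once its power parameter is given a hyperprior. Fouskakis, Ntzoufras and Perrakis (2020) used determinants in the same way to rank further variants.

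With unknown variance, $g$ also controls the weight given to goodness of fit. Known consequences include the information paradox (Liang et al. 2008), the "supermodel effect" (Feldkircher and Zeugner 2009) and the conditional Lindley paradox (Som, Hans and MacEachern 2014). The first and last describe limits of Bayes factors under a single prior, and the second describes the concentration of posterior mass. Berger, García-Donato and Pericchi (2026) formalize parsimony for priors on the model space. To our knowledge, it has not been determined when one prior on the coefficients is guaranteed to select a model no larger than another does.

We answer this question exactly for the PCEP prior against Zellner's. We then show that the guarantee cannot be extended to all data sets by choosing the imaginary data differently, or by mixing over $g$.

Section 2 defines the procedures and the comparison. Section 3 gives the exact range of parsimony of the PCEP prior. Section 4 treats general imaginary data, and Section 5 treats mixtures of $g$-priors. Section 6 shows that the reversal also occurs on typical data. Numerical illustrations and a discussion follow in Sections 7 and 8. Proofs are in the Appendix.

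## 2 The PCEP prior and uniform parsimony

### 2.1 Bayes factors

Throughout, $n\ge7$, and we write
$$N=n-1,\qquad m=N/2,\qquad \theta=1/N,\qquad t=1/(1+g).$$
A *data set* consists of $p\le n-2$ centred, linearly independent covariates and a response $y$ that they do not fit exactly. All $2^p$ models contain an intercept and have equal prior probability. Model $\ell$ has $d_\ell$ covariates, with matrix $X_\ell$ and projection $H_\ell$. We put $q_\ell=1-R_\ell^2=RSS_\ell/TSS$, and $R^2$ refers to the full model.

The intercept and $\log\sigma$ have flat priors. Under the $g$-prior, $X_\ell\beta_\ell\mid\sigma\sim N(0,g\sigma^2H_\ell)$. The Bayes factor of model $\ell$ against the null model is then $K_{d_\ell,q_\ell}(g)$, where
$$K_{d,q}(g)=\frac{(1+g)^{(N-d)/2}}{(1+gq)^{m}}=t^{d/2}\{q+(1-q)t\}^{-m}\tag{1}$$
(Liang et al. 2008).

A *mixture* is specified by a probability measure $\mu$ for $g$ on $(0,\infty)$. It may depend on $n$, but not on the model or the covariates. Its Bayes factor is $B_d^\mu(q)=\int K_{d,q}\,d\mu$. This is continuous in $q\in(0,1]$ and strictly decreasing in both $d$ and $q$, and $B_d^\mu(1)\le1$.

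### 2.2 The PCEP prior as a $g$-prior

Let $H_0$ be the projection on the constant vector, and let $\tilde H_\ell=H_0+H_\ell$. The PCEP prior has a power parameter $\delta$ and a baseline parameter $g_0$; put $w=g_0/(g_0+\delta)$. Imaginary data are drawn as $y^*\sim N(0,\sigma^2(\delta I+g_0H_0))$. Given $y^*$, the mean vector of model $\ell$ is $N(w\tilde H_\ell y^*,w\delta\sigma^2\tilde H_\ell)$. Its marginal law is therefore centred normal with covariance
$$\sigma^2\{g_0H_0+\delta w(1+w)H_\ell\}.$$

Thus the slopes have a $g$-prior with $g=\delta w(1+w)$. This elementary reduction matches the determinant in Fouskakis and Ntzoufras (2016); compare the value $2\delta$ in Fouskakis and Ntzoufras (2022). The recommended values $\delta=n$ and $g_0=n\delta$ give
$$g_P=\frac{n^2(2n+1)}{(n+1)^2}=2n-3+\frac{4n+3}{(n+1)^2}.\tag{2}$$

To isolate the effect of the imaginary data, we give every procedure the nuisance priors of Section 2.1. So "the PCEP prior" means $g=g_P$, and "Zellner's prior" means $g=n$. Section 7 returns to the original nuisance priors.

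### 2.3 Uniform parsimony

We say that $\pi$ *selects a larger model* than $\pi'$ on a data set if every MAP model under $\pi$ has more covariates than every MAP model under $\pi'$. If this happens on no data set of size $n$, then $\pi$ is *uniformly as parsimonious as* $\pi'$. Two priors are *incomparable* if each selects a larger model than the other on some data set.

All our counterexamples rest on strict inequalities, so they persist under small perturbations of the data.

## 3 The exact range of parsimony of the PCEP prior

Put $a(g)=(1+g)^\theta-1$. By (1), a covariate that lowers $1-R_\ell^2$ from $q$ to $q'$ raises the posterior probability exactly when
$$q-q'>\tau(g;q'):=a(g)\left(q'+\frac1g\right).\tag{3}$$
The first factor increases with $g$, and this is the effect that a comparison of determinants detects. The second factor decreases with $g$. The next result says where each one prevails.

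**Theorem 1.** *Let $0<g_1<g_2$ and*
$$q^*=\frac{a(g_1)/g_1-a(g_2)/g_2}{a(g_2)-a(g_1)}.\tag{4}$$
*Then $0<q^*<1/2$, and the following hold.*

*(a) On every data set with $R^2<1-q^*$, each MAP model under $g_2$ has at most as many covariates as each MAP model under $g_1$.*

*(b) For $g_1=n$ and $g_2=g_P$ we have $q^*\sim\log n/(n\log4)$. Every value of $R^2$ in $(1-q^*,1)$ is attained by a data set with two orthogonal covariates on which the PCEP prior selects a larger model than Zellner's prior.*

Part (a) needs no condition on the design, and it can be checked from one least-squares fit. It also shows that when $R^2\le1/2$, the size of the MAP model is non-increasing over all $g>0$.

## 4 Other hyperpriors for the imaginary data

The construction of Fouskakis and Ntzoufras (2016) allows any hyperprior for $y^*$, so one might hope that a non-Gaussian choice removes the exception in Theorem 1(b). Let $z=w(y^*-\bar y^*1_n)/\sigma$ have an arbitrary law $M$ that does not depend on $\sigma$, the model or the covariates. The resulting prior is
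$$X_\ell\beta_\ell\mid\sigma,z\sim N(\sigma H_\ell z,\ g\sigma^2H_\ell),\qquad z\sim M.\tag{5}$$
The $g$-prior is the case $z=0$. We assume no moments and no symmetry of $M$.

**Theorem 2.** *Let $g\ge7$ and $M(z\ne0)>0$. There is a data set with two covariates on which the prior (5) selects a larger model than the $g$-prior with the same $g$.*

The proof averages over the orientation of the data and then compares two Laplace transforms.

## 5 Parsimony within the mixtures of $g$-priors

### 5.1 A fixed $g$ against a mixture

**Theorem 3.** *Let $g_1>0$, and let $\mu$ be any mixture other than the point mass at $g_1$. Among data sets with two orthogonal covariates,*

*(a) there is one on which $g_1$ selects a larger model than $\mu$;*

*(b) there is one on which $\mu$ selects a larger model than $g_1$.*

In particular, the PCEP prior and the hyper-$g$ prior are incomparable for every $n\ge7$.

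### 5.2 Two mixtures

The usual hyperpriors place $g$ on one of two scales. The hyper-$g$ prior has $g$ of order 1. The hyper-$g/n$ prior (Liang et al. 2008), the prior of Zellner and Siow (1980) and the PCEP prior have $g$ of order $n$.

**Theorem 4.** *Let $c_n\equiv1$ or $c_n=n$. Suppose that under the mixtures $\mu_n$ and $\nu_n$, the law of $g/c_n$ converges weakly to two different probability measures $\mu$ and $\nu$ on $(0,\infty)$. Then there is a fixed $d\ge1$ such that, for every large $n$, some data set with $p=n-o(n)$ covariates has the following properties:*

- *every MAP model under $\nu_n$ has $d$ covariates;*
- *the only MAP model under $\mu_n$ is the full model.*

*If $c_n=n$, one can take $d=1$. By symmetry, $\mu_n$ and $\nu_n$ are incomparable for all large $n$.*

The limits need not have densities or moments, and they may be arbitrarily close. The designs in the proof are strongly collinear. Changing the scale of $g$ does not produce an ordering either.

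**Proposition 1.** *Let $\nu$ be a fixed mixture with $\nu(g>1)>0$. Suppose that under $\mu_n$ the law of $g/n$ converges weakly to a probability measure on $(0,\infty)$, and that $\int t^{1/2}d\mu_n=O(n^{-1/2})$. Then $\mu_n$ and $\nu$ are incomparable for all large $n$.*

Consequently, for large $n$, any two of Zellner's, the PCEP, the hyper-$g$, the hyper-$g/n$ and the Zellner–Siow priors are incomparable.

### 5.3 A hyperprior on the power parameter

Keep $g_0=n\delta$, and give $\delta$ the density $\frac12(1+\delta)^{-3/2}$ of the hyper-$g$ prior with $\alpha=3$. By Section 2.2, this multiplies the hyper-$g$ variable by $\kappa=n(2n+1)/(n+1)^2>1$. The expected gain in parsimony fails to be uniform at every sample size that we consider.

**Proposition 2.** *For every $n\ge7$ there is a data set on which the hyper-$g$ prior with $\alpha=3$ selects one covariate, while the PCEP prior with this hyperprior on $\delta$ selects $n-2$ covariates.*

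## 6 Limiting behaviour on data generated from Zellner's prior

The data sets above are constructed. We now show that the reversal also occurs with probability tending to one in a standard sampling model. It affects the median probability model too, that is, the set of covariates with inclusion probability at least $1/2$.

**Theorem 5.** *Let the covariates be orthogonal, with $p/n\to\rho\in(0,1)$. Let the true model have $k$ covariates, with $k\log n/n\to c\in[0,\infty)$, and let its coefficients be drawn from Zellner's prior. Let $\hat\ell_P$ and $\hat\ell_Z$ be the MAP models under the PCEP prior and Zellner's prior, and let $V_P$ and $V_Z$ count their false inclusions. Then*
$$\frac{V_P}{V_Z}\longrightarrow\frac{e^{c/4}}{\sqrt2}\quad\text{in probability.}$$
*With probability tending to one, $\hat\ell_P\subsetneq\hat\ell_Z$ if $c<\log4$, and $\hat\ell_P\supsetneq\hat\ell_Z$ if $c>\log4$. The same statements hold for the median probability models.*

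For $c=0$ the PCEP prior removes about 29% of the false inclusions. This advantage disappears at $c=\log4$, the constant that appears in Theorem 1(b).

## 7 Numerical illustrations

Table 1 evaluates (2) and (4).

**Table 1:** The value of $R^2$ below which the PCEP prior never selects a larger model than Zellner's prior

| $n$ | 20 | 47 | 50 | 100 |
|---|---|---|---|---|
| $g_P$ | 37.2 | 91.1 | 97.1 | 197.0 |
| $1-q^*$ | 0.920 | 0.953 | 0.955 | 0.972 |

For the crime data, Fouskakis and Ntzoufras (2016) report $n=47$ and $R^2=0.8685$. Theorem 1(a) therefore applies to these data, and to every subset of their 15 covariates.

For a reversal, take $n=50$ and two orthogonal covariates. Suppose that the first alone gives $R_\ell^2=0.9976$ and that both together give $0.9990$. The posterior odds for adding the second covariate are $0.68$ under Zellner's prior and $1.77$ under the PCEP prior.

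Both conclusions survive if the PCEP prior keeps its original proper intercept prior and its $IG(a_0,b_0)$ prior on $\sigma^2$, with $a_0=b_0=0.01$. Its marginal likelihood is then proportional to
$$(1+g_P)^{-d_\ell/2}\left(q_\ell+\frac1{g_P}+\zeta\right)^{-n/2-a_0},\qquad \zeta=\frac{1+g_P}{g_P\,TSS}\left(2b_0+\frac{n\bar y^2}{1+g_0}\right).$$
Since $\zeta\ge0$, the proof of Theorem 1(a) applies with $a(g_P)$ replaced by $(1+g_P)^{1/(n+2a_0)}-1$, provided that this exceeds $a(n)$. For $n=47$ the bound becomes $0.942$. In the example with $n=50$, the PCEP odds tend to $1.87$ when $\bar y=0$ and $TSS\to\infty$.

## 8 Discussion

The parsimony reported for the PCEP prior relative to Zellner's prior is guaranteed over a wide range of $R^2$. It does not follow from dispersion alone, and it can fail as soon as that range is left. Under the conditions of Theorems 2–4, neither random imaginary data nor a hyperprior on $g$ gives a guarantee for all data sets. Such a guarantee is easy to obtain from the model space instead, by multiplying the model probabilities by a decreasing function of size.

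Our results assume equal model probabilities and, apart from Theorem 5, concern the MAP model. They do not cover hyperpriors that depend on the model dimension. We have not determined whether two non-degenerate mixtures can be strictly ordered at one fixed sample size.

## References

Bartlett, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika* 44, 533–534.

Berger, J., García-Donato, G. and Pericchi, L. (2026). Objective model prior probabilities in variable selection. arXiv:2603.19728.

Dellaportas, P., Forster, J. J. and Ntzoufras, I. (2012). Joint specification of model space and parameter space prior distributions. *Statistical Science* 27, 232–246.

Feldkircher, M. and Zeugner, S. (2009). Benchmark priors revisited: on adaptive shrinkage and the supermodel effect in Bayesian model averaging. IMF Working Paper 09/202.

Fouskakis, D. and Ntzoufras, I. (2016). Power-conditional-expected priors: using $g$-priors with random imaginary data for variable selection. *Journal of Computational and Graphical Statistics* 25. arXiv:1307.2449.

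Fouskakis, D. and Ntzoufras, I. (2022). Power-expected-posterior priors as mixtures of $g$-priors in normal linear models. *Bayesian Analysis* 17. arXiv:2002.05782.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2020). Variations of power-expected-posterior priors in normal regression models. *Computational Statistics & Data Analysis* 143. arXiv:1609.06926.

George, E. I. and Foster, D. P. (2000). Calibration and empirical Bayes variable selection. *Biometrika* 87, 731–747.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *Journal of the American Statistical Association* 103, 410–423.

Lindley, D. V. (1957). A statistical paradox. *Biometrika* 44, 187–192.

Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89, 491–511.

Som, A., Hans, C. M. and MacEachern, S. N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

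Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, North-Holland, 233–243.

Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics*, Valencia University Press, 585–603.

# Appendix

All vectors below lie in the $N$-dimensional space of centred vectors.

## A Proof of Theorem 1

### The threshold function

Differentiating (3) gives
$$\partial_g\tau(g;q')=a'(g)\{q'-Q(g)\},\qquad Q(g)=\frac{a(g)/a'(g)-g}{g^2}.\tag{A.1}$$
The numerator of $Q$ and its first derivative vanish at 0, and its second derivative is $(1-\theta)(1+g)^{-1-\theta}$. Hence
$$Q(g)=(1-\theta)\int_0^1(1-v)(1+gv)^{-1-\theta}dv.$$
So $Q$ is strictly decreasing, with values in $(0,1/2)$. Also $\tau(0+;q')=\theta$, and
$$1+gQ(g)=\frac{1-t^\theta}{\theta(1-t)}=\frac1{1-t}\int_t^1s^{\theta-1}ds<\frac{\log(1/t)}{1-t}<(1+g)^{1/2}.\tag{A.2}$$
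The last step is the inequality between the geometric and logarithmic means.

Let $D(q,q')$ denote the data set with covariates $e_1,e_2$ and response
$$y=\sqrt{1-q}\,e_1+\sqrt{q-q'}\,e_2+\sqrt{q'}\,e_3,\tag{A.3}$$
where $e_1,e_2,e_3$ are orthonormal. Models $\{1\}$ and $\{1,2\}$ have $q_\ell=q$ and $q_\ell=q'$. If $q'<1/2$ and $q-q'<\theta$, then model $\{2\}$ has $q_\ell>5/6>q$. It is then worse than $\{1\}$ under every mixture and can be ignored.

### Part (a)

Formula (4) says that $\tau(g_1;q^*)=\tau(g_2;q^*)$. By Rolle's theorem, $q^*=Q(\xi)$ for some $\xi\in(g_1,g_2)$, so $0<q^*<1/2$.

Write $a_i=a(g_i)$. Suppose that a MAP model under $g_1$ has $(d_\ell,q_\ell)=(d,q)$ and that one under $g_2$ has $(d+k,q')$, with $k\ge1$. By (1),
$$\{(1+a_2)^k-1\}(q'+1/g_2)\le q-q'\le\{(1+a_1)^k-1\}(q'+1/g_1).$$
Since $\{(1+a)^k-1\}/a$ is non-decreasing in $a>0$, we get $a_2(q'+1/g_2)\le a_1(q'+1/g_1)$. This means $q'\le q^*$, and so $R^2\ge1-q^*$.

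### Part (b)

For $g\in\{n,g_P\}$ we have $a(g)=N^{-1}\log(1+g)+O(n^{-2}\log^2n)$. So the numerator of (4) is asymptotic to $\log n/(2n^2)$, and the denominator to $(\log2)/n$.

Let $0<q'<q^*$. Since $q'<Q(n)$, the function $\tau(\cdot\,;q')$ decreases on $(0,n]$. Together with $q'<q^*$ this gives $\tau(g_P;q')<\tau(n;q')<\theta$. Choose $q-q'$ strictly between the first two numbers. On $D(q,q')$, Zellner's prior prefers $\{1\}$ to $\{1,2\}$, and the PCEP prior prefers $\{1,2\}$ to $\{1\}$.

It remains to exclude the null model under the PCEP prior. Put $s=1+g_P\in[2n-2,2n]$. Then
$$s^{2\theta}\le(2n)^{2/(n-1)}\le14^{1/3}<\log12\le\log s.$$
From $\tau(g_P;q')<\theta$ we obtain $1+g_Pq'<\theta g_P/a(g_P)<s/\log s<s^{1-2\theta}$. This says that $K_{2,q'}(g_P)>1$. ∎

## B Proof of Theorem 2

### The Bayes factor

Given $z$ and $\sigma$, the centred response is $N(\sigma H_\ell z,\sigma^2(I+gH_\ell))$. Its density is proportional to
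$$\sigma^{-N}t^{d_\ell/2}\exp\left\{-\frac{S}{2\sigma^2}+\frac{t\,y^TH_\ell z}{\sigma}-\frac t2\|H_\ell z\|^2\right\},\qquad S=\|y\|^2\{q_\ell+(1-q_\ell)t\}.$$
Integrate against $d\sigma/\sigma$, and substitute $\chi=\sqrt S/\sigma$ and $v=\sqrt t\,z$. The Bayes factor becomes
$$B_\ell=K_{d_\ell,q_\ell}(g)\int r_\ell(v)\,dM,\qquad r_\ell(v)=E\exp\left\{-\tfrac12\|H_\ell v\|^2+\sqrt{\eta_\ell}\,\chi\,u_\ell^Tv\right\}.\tag{B.1}$$
Here $\chi^2\sim\chi_N^2$, $u_\ell=H_\ell y/\|H_\ell y\|$ and $\eta_\ell=(1-q_\ell)/(1+gq_\ell)$.

By Fatou's lemma, $B_\ell$ is lower semicontinuous in $(y,H_\ell)$. It is continuous where $q_\ell>0$, because the integrand is at most $e^{\eta_\ell\chi^2/2}$ and $\eta_\ell<1$ there.

### An inequality for spherical averages

For $v$ uniform on the sphere $\|v\|^2=2x$ in $\mathbb R^N$, independent of $\chi$, define
$$R_d(x;\eta)=E\exp\Big\{-\tfrac12\sum_{i\le d}v_i^2+\sqrt\eta\,\chi v_1\Big\}.$$

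**Lemma 1.** *If $1/m\le\epsilon<1$, then $R_2(x;1)-R_1(x;1-\epsilon)\ge\frac16\min(1,2x/N)$ for all $x>0$.*

*Proof.* If instead $v\sim N(0,\lambda^{-1}I)$, then $\|v\|^2/2$ is gamma with shape $m$ and rate $\lambda$. The expectation defining $R_d$ then equals $(1+1/\lambda)^{-d/2}\{1-\eta/(1+\lambda)\}^{-m}$. It follows that
$$f_2(x)=\frac{x^{m-1}R_2(x;1)}{\Gamma(m)},\qquad f_1(x)=\frac{x^{m-1}R_1(x;1-\epsilon)}{\Gamma(m)}$$
have Laplace transforms
$$\hat f_2=(1+1/\lambda)^{m-1}\lambda^{-m},\qquad\hat f_1=(1+1/\lambda)^{m-1/2}(\lambda+\epsilon)^{-m}.$$

Let $V\sim\mathrm{Beta}(m/2,m/2)$. The non-negative function $h(x)=x^{m-1}(1-Ee^{-\epsilon xV})/\Gamma(m)$ has transform $\hat h=\lambda^{-m}-\lambda^{-m/2}(\lambda+\epsilon)^{-m/2}$. Also put
$$\psi(\lambda)=\frac m2\log\Big(1+\frac\epsilon\lambda\Big)-\frac12\log\Big(1+\frac1\lambda\Big)=\int_0^\infty e^{-\lambda x}\,\frac{m(1-e^{-\epsilon x})-(1-e^{-x})}{2x}\,dx.$$
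By concavity, $m(1-e^{-\epsilon x})\ge m\epsilon(1-e^{-x})\ge1-e^{-x}$. So $\psi$ is completely monotone, as is $\log(1+1/\lambda)$. Direct substitution gives
$$\hat f_2-\hat f_1-\hat h=\{(1+1/\lambda)^{m-1}-1\}\,\hat h+\hat f_1\,(e^\psi-1).$$

Complete monotonicity is preserved by sums, products and the map $\psi\mapsto e^\psi-1$, so the right side is completely monotone. Bernstein's theorem, uniqueness of Laplace transforms and continuity give $f_2-f_1\ge h$. Finally, since $P(V\ge1/2)=1/2$ and $\epsilon\ge2/N$,
$$1-Ee^{-\epsilon xV}\ge\tfrac12(1-e^{-x/N})\ge\tfrac16\min(1,2x/N).\qquad∎$$

### Construction of the data

Let $q_0=\tau(g;0)=a(g)/g$, so that $K_{1,q_0}(g)=K_{2,0}(g)=(1+g)^{m-1}=:b$. Since $g\ge7$ and $N\ge6$, we have $b\ge64$ and $\log b\ge N-2\ge\sqrt N+\frac12$.

Let $(e_1,e_2)$ be a uniformly distributed orthonormal pair, and consider the limiting configuration $D(q_0,0)$. The full model has $\eta_\ell=1$. Model $\{1\}$ has $\eta_\ell=1-\epsilon$, where $\epsilon=(1-t^\theta)/(1-t)<1$.

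By (A.2), $N\epsilon$ is the average of $s^{\theta-1}$ over $[t,1]$. This average decreases in both $t$ and $\theta$. As $t\le1/8$ and $\theta\le1/6$, we get $N\epsilon\ge\frac{48}7(1-2^{-1/2})>2$. So Lemma 1 applies.

If $|e_1^Tv|\le1$, Jensen's inequality gives $b\,r_{\{1\}}(v)\ge b\,e^{-1/2-\sqrt N}\ge1$. Hence
$$\max(1,B_{\{1\}})\le B_{\{1\}}+M(|e_1^Tv|>1).$$
For fixed $v$, averaging over $e_1$ gives $P(|e_1^Tv|>1)\le\min(1,\|v\|^2/N)$. Also $B_{\{1\}}\le b\,\epsilon^{-m}$ is bounded. Lemma 1 now yields
$$E\big[B_{\{1,2\}}-\max(1,B_{\{1\}})\big]\ge\Big(\frac b6-1\Big)\int\min(1,\|v\|^2/N)\,dM>0.$$

Fix a pair $(e_1,e_2)$ for which $B_{\{1,2\}}>\max(1,B_{\{1\}})$. Replace the second covariate by $e_1+\gamma e_2$, with $\gamma>0$ small. The full model is unchanged, and $B_{\{2\}}$ is close to $B_{\{1\}}$. So the full model is the only MAP model under (5).

By semicontinuity, this remains true for the response (A.3) with $q$ slightly below $q_0$ and $q'>0$ small. There $q-q'<\tau(g;q')$, so the $g$-prior prefers $\{1\}$ to the full model. ∎

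## C Proof of Theorem 3

### Part (a)

Take $q'=Q(g_1)$. By (A.1), $\tau(\cdot\,;q')$ has its unique minimum at $g_1$, and this minimum is below $\theta$. Put $q=q'+\tau(g_1;q')$. By (3), $K_{2,q'}(g)\le K_{1,q}(g)$ for all $g>0$, with equality only at $g_1$. Hence $B_2^\mu(q')<B_1^\mu(q)$.

By (A.2), $1+g_1q'<(1+g_1)^{1-2\theta}$, so $K_{2,q'}(g_1)>1$. Now decrease $q'$ slightly. On $D(q,q')$, the full model is the only MAP model under $g_1$, and it is not a MAP model under $\mu$.

### Part (b)

Define $0<q_0<q_1<1$ by $1+g_1q_0=(1+g_1)^\theta$ and $1+g_1q_1=(1+g_1)^{1-\theta}$. Then $q_0<\theta$. At $g=g_1$ we have $K_{1,q_1}=1$ and $K_{1,q_0}=K_{2,0}=:b$. We claim that for some $\kappa>0$,
$$K_{2,0}(g)-K_{1,q_0}(g)+\kappa b\,\{K_{1,q_1}(g)-1\}>0\qquad\text{for all }g>0,\ g\ne g_1.\tag{C.1}$$

To prove this, put
$$A=\log\frac{K_{2,0}}{K_{1,q_0}}=m\log\frac{1+gq_0}{(1+g)^\theta},\qquad C=-\log K_{1,q_1}=m\log\frac{1+gq_1}{(1+g)^{1-\theta}}.$$
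In each last fraction, the numerator is the chord through $0$ and $g_1$ of the strictly concave denominator. So $A$ and $C$ vanish at $0$ and $g_1$, have the sign of $g-g_1$ for $g>0$, and have positive derivatives at $g_1$.

Let $\kappa=A'(g_1)/C'(g_1)$ and $G=A-\kappa C$. Then
$$G'(g)=\frac{P(g)}{(1+gq_0)(1+gq_1)(1+g)},$$
where $P$ is a polynomial of degree at most two. It vanishes at $g_1$ and, by Rolle's theorem, at some $\xi\in(0,g_1)$. Moreover,
$$P(-1/q_0)=mq_0(1-q_1/q_0)(1-1/q_0)>0.$$
So $P$ is a positive multiple of $(g-\xi)(g-g_1)$. Since $G(0)=G(g_1)=0$, we get $G>0$ on $(0,\infty)\setminus\{g_1\}$.

The logarithmic mean $L(x,x')=\int_0^1x^s(x')^{1-s}ds$ increases in each argument and satisfies $x-x'=L(x,x')\log(x/x')$. Put $L_1=L(K_{2,0},K_{1,q_0})$ and $L_2=L(b,bK_{1,q_1})$. Both $K_{2,0}/b$ and $K_{1,q_0}/(bK_{1,q_1})$ increase with $g$ and equal 1 at $g_1$. Hence $L_1-L_2$ has the sign of $g-g_1$, which is the sign of $C$. The left side of (C.1) equals
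$$L_1A-\kappa L_2C=L_1G+\kappa(L_1-L_2)C>0,$$
and the claim follows.

Integrating (C.1) against $\mu$ shows that at least one of two cases holds.

*Case 1: $B_2^\mu(0)>B_1^\mu(q_0)$.* Here $B_2^\mu(0)=\int(1+g)^{m-1}d\mu\in(1,\infty]$. Take $D(q,q')$ with $q$ slightly below $q_0$ and $q'>0$ small. By monotone convergence, the full model is the only MAP model under $\mu$. Under $g_1$ it is worse than $\{1\}$.

*Case 2: $B_1^\mu(q_1)>1$.* Take $D(q,q)$ with $q$ slightly above $q_1$. Then $g_1$ selects the null model and $\mu$ selects $\{1\}$. ∎

## D Proofs for Sections 5.2 and 5.3

### Reduction to two models

**Lemma 2.** *Let $1\le d<p\le N-1$ and $0<q'<q<1$. Suppose that*
$$B_d^\nu(q)>\max\{1,B_p^\nu(q')\},\qquad B_p^\mu(q')>\max\{1,B_d^\mu(q)\}.\tag{D.1}$$
*Then on some data set with $p$ covariates, every MAP model under $\nu$ has $d$ covariates, and the only MAP model under $\mu$ is the full model.*

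*Proof.* Take subspaces $U\subset V$ of dimensions $d$ and $p$, and unit vectors $e_1\in U$, $e_2\in V\cap U^\perp$ and $e_3\perp V$. Let $y$ be as in (A.3).

Choose a basis $b_1,\dots,b_d$ of $U$ with sum $e_1$. Extend it so that $b_1,\dots,b_{p-1},e_2$ is a basis of $V$, and define $b_p$ by $\sum_{i\le p}i\,b_i=e_2$. In the basis $b_1,\dots,b_p$, the vector $e_2$ has no zero coordinate. Every non-zero combination of $e_1$ and $e_2$ has at least $d$ non-zero coordinates.

Let $T_{\epsilon,\epsilon'}$ multiply $e_1$ by $\epsilon$ and $e_2$ by $\epsilon'$, and fix their orthogonal complement. For $\epsilon,\epsilon'>0$ it preserves $U$ and $V$. Use the covariates $T_{\epsilon,\epsilon'}b_i$. The first $d$ of them give $q_\ell=q$, and all $p$ give $q_\ell=q'$.

The map $T_{0,0}$ is injective on the span of any fewer than $d$ of the $b_i$, and it maps $V$ into $y^\perp$. So models with $d_\ell<d$ have $q_\ell\to1$ as $(\epsilon,\epsilon')\to0$.

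For fixed $\epsilon>0$, the map $T_{\epsilon,0}$ is injective on the span of any proper subset of the $b_i$, and it maps $V$ into $V\cap e_2^\perp$. So every proper submodel has $\liminf q_\ell\ge q$ as $\epsilon'\to0$.

Take $\epsilon$ small and then $\epsilon'$ small. Under either mixture, up to an arbitrarily small error, models with $d_\ell<d$ have Bayes factor at most 1, and models with $d\le d_\ell<p$ have Bayes factor at most $B_{d_\ell}(q)$. The latter is strictly decreasing in $d_\ell$, so (D.1) gives the result. ∎

We shall also use the following consequence of Bernoulli's inequality, valid for $1\le j\le N$:
$$K_{N-j,q}(g)\le\left(\frac{1+g}{1+gqN/j}\right)^{j/2}\le\max\left(1,\frac j{Nq}\right)^{j/2}.\tag{D.2}$$

The plan for Theorem 4 is to find a small model that has more evidence under $\nu_n$, and a nearly saturated model that has more evidence under $\mu_n$, with matching Bayes factors.

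### Proof of Theorem 4 for $c_n=n$

*The small model.* For $q=1/(1+F)$ we have $K_{1,q}=(1+F)^mt^{1/2}(1+Ft)^{-m}$. The function $(nt)^{1/2}(1+Ft)^{-m}$ is at most $\{n/(NF)\}^{1/2}$. With $g=nu$, it converges locally uniformly to $u^{-1/2}e^{-F/(2u)}$. Hence
$$\sqrt n\,(1+F)^{-m}B_1^{\mu_n}\Big(\frac1{1+F}\Big)\to\Lambda^\mu(F):=\int u^{-1/2}e^{-F/(2u)}\mu(du),$$
and likewise for $\nu_n$. The left side is monotone in $F$ and the limit is continuous, so the convergence is locally uniform in $F>0$.

By uniqueness of Laplace transforms, $\Lambda^\mu\ne\Lambda^\nu$. Both functions have integral $\sqrt{2\pi}$ against $F^{-1/2}dF$. Therefore $\Lambda^\mu<\Lambda^\nu$ on some interval $[F_1,F_2]$ with $0<F_1<F_2$.

Fix $\gamma$ with $\log(1+F_1)<\gamma<\log(1+F_2)$, and let $x_n$ be any sequence with $\log x_n\sim\gamma n/2$. For large $n$, the intermediate value theorem gives $q\in[1/(1+F_2),1/(1+F_1)]$ with
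$$B_1^{\mu_n}(q)<B_1^{\nu_n}(q)=x_n.\tag{D.3}$$

*The large model.* Put $j=\lfloor\gamma n/\log n\rfloor$ and $p=N-j$. Under a model with $p$ covariates and a given $g$, the statistic $q'=1-R^2$ satisfies $(1-q')/q'=(1+g)\chi_p^2/\chi_j^2$ in law, with independent chi-squared variables. Its density relative to the case $g=0$ is $K_{p,q'}(g)$.

Since $j\to\infty$ and $p/n\to1$, the law of $j/(n^2q')$ converges to $\mu$ when $g\sim\mu_n$, and to $\nu$ when $g\sim\nu_n$. Choose a compact interval $I\subset(0,\infty)$ whose endpoints are atoms of neither limit and which has $\mu(I)>\nu(I)$. For large $n$, the event $j/(n^2q')\in I$ is more probable under $\mu_n$ than under $\nu_n$. So it contains a point $q'$ with
$$x_n:=B_p^{\mu_n}(q')>B_p^{\nu_n}(q').\tag{D.4}$$

Here $q'\asymp j/n^2$. By (D.2), $x_n\le(Cn)^{j/2}$ for a constant $C$. For $g/n\in I$ we have $K_{p,q'}(g)\ge g^{j/2}e^{-mgq'}\ge(n/C')^{j/2}$, and $\mu_n(g/n\in I)\to\mu(I)>0$. Thus
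$$\log x_n=\tfrac j2\log n+O(j)\sim\gamma n/2.$$
Now (D.3) and (D.4) give (D.1) with $d=1$, and $q'<q$ for large $n$. Lemma 2 completes the proof. ∎

### Proof of Theorem 4 for $c_n=1$

We regard $\mu$ and $\nu$ as laws of $t\in(0,1)$. For fixed $d,j\ge1$ and $s,z>0$,
$$B_d^{\mu_n}(1-s/N)\to\alpha_d^\mu(s):=\int t^{d/2}e^{(1-t)s/2}d\mu,$$
$$B_{N-j}^{\mu_n}(z/N)\to\beta_j^\mu(z):=\int t^{-j/2}e^{-(1/t-1)z/2}d\mu,$$
and likewise for $\nu_n$. Indeed, the integrands converge locally uniformly, and they are bounded by $(1-s/N)^{-m}$ and by (D.2) respectively.

*The small model.* We show that there is an $x_0>1$ such that every $x>x_0$ satisfies
$$\alpha_d^\mu(s)<\alpha_d^\nu(s)=x\quad\text{for some }d\ge1,\ s>0.\tag{D.5}$$

We use the differentiation theorem for measures on the line. For $\nu$-almost every $t_1$, the ratio $\mu(J)/\nu(J)$ converges to $f(t_1)$ as the open interval $J\ni t_1$ shrinks, where $f$ is the density of the part of $\mu$ that is absolutely continuous with respect to $\nu$. The intervals need not be centred, since a finite family of intervals has a subcover with overlap at most two.

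If $f\ge1$ held $\nu$-almost everywhere, we would have $\mu\ge\nu$ and so $\mu=\nu$. Hence there is such a point $t_1$ in the support of $\nu$ with $f(t_1)<1$. Fix $\kappa\in(f(t_1),1)$.

The function $\phi(t)=t^{1/2}e^{(1-t)/(2t_1)}$ is strictly unimodal, with maximum $\phi(t_1)>1$. Choose $\lambda\in(1,\phi(t_1))$ so that the interval $J_0=\{\phi>\lambda\}$ has two properties:

- $\mu(J)\le\kappa\nu(J)$ for all open intervals $J$ with $t_1\in J\subset J_0$;
- $\kappa e^{|J_0|/(2t_1)}<1$.

Integrating over level sets gives $\int_{J_0}\phi^dd\mu\le\kappa\int_{J_0}\phi^dd\nu$. For $r\in[0,1/t_1]$, the integrand of $\alpha_d(d/t_1+r)$ is $\phi^de^{(1-t)r/2}$. Its second factor is bounded, is at least 1, and varies on $J_0$ by a factor of at most $e^{|J_0|/(2t_1)}$. The complement of $J_0$ contributes $O(\lambda^d)=o(\int_{J_0}\phi^dd\nu)$.

So for all large $d$ we have $\alpha_d^\mu<\alpha_d^\nu$ on $[d/t_1,(d+1)/t_1]$. The images of these intervals under $\alpha_d^\nu$ cover a half-line, because
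$$\alpha_d^\nu\big((d+1)/t_1\big)\ge\alpha_{d+1}^\nu\big((d+1)/t_1\big)=\int\phi^{d+1}d\nu\to\infty.$$
This proves (D.5).

*The large model.* The function $\beta_j^\mu$ is the density of $t\chi_j^2$, with $t\sim\mu$, relative to the law of $\chi_j^2$. Choose a compact interval $I\subset(0,1)$ whose endpoints are not atoms and which has $\mu(I)>\nu(I)$. For $Z\sim\chi_j^2$, the law of large numbers gives
$$E\big[\{\beta_j^\mu(Z)-\beta_j^\nu(Z)-x_0\}\,1\{Z/j\in I\}\big]\to\mu(I)-\nu(I)>0\qquad(j\to\infty).$$
So there are $j$ and $z$ with $x:=\beta_j^\mu(z)>\beta_j^\nu(z)+x_0$.

Take $d$ and $s$ from (D.5) for this $x$. For large $n$, condition (D.1) holds with $p=N-j$, $q=1-s/N$ and $q'=z/N$. Lemma 2 completes the proof. ∎

### Proof of Proposition 1

By (1), $B_1^{\mu_n}(q)\le Cn^{-1/2}q^{-m}$. Take one covariate with $q=1-s/N$, where $s$ is so large that $\alpha_1^\nu(s)>1$. For large $n$, the mixture $\nu$ selects this covariate and $\mu_n$ does not.

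For the other direction, take $p=N-1$ and $q'=n^{-2}$. By (D.2), $n^{-1/2}K_{p,q'}(g)$ is uniformly bounded. It tends to 0 for fixed $g$, and locally uniformly to $u^{1/2}e^{-u/2}$ for $g=nu$. Hence $B_p^\nu(q')=o(\sqrt n)$ and $B_p^{\mu_n}(q')\asymp\sqrt n$.

Choose $v>1/2$ with $\nu(1-t\ge v)>0$. Fix $\gamma\in(1/v,2)$ and put $q=1-\gamma N^{-1}\log n$. Since $K_{1,q}\ge t^{1/2}n^{(1-t)\gamma/2}$, we get $B_1^\nu(q)/\sqrt n\to\infty$. On the other hand, $B_1^{\mu_n}(q)=O(n^{(\gamma-1)/2})=o(\sqrt n)$. Thus (D.1) holds for large $n$. ∎

### Proof of Proposition 2

The hyper-$g$ density of $g$ is $\nu(g)=\frac12(1+g)^{-3/2}$, and the PCEP density is $\mu(g)=\frac12\sqrt\kappa\,(\kappa+g)^{-3/2}$. The function $\omega=\sqrt\kappa\,\nu-\mu$ is positive and $O(g^{-5/2})$. Write $B_d^\omega(q)=\int K_{d,q}\,\omega\,dg$.

For every $q'$,
$$B_{N-1}^\omega(q')\le\int(1+g)^{1/2}\omega\,dg=:C<\infty.$$
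As $q\downarrow0$, $B_1^\omega(q)$ increases to $\int(1+g)^{(N-1)/2}\omega\,dg>C$. Fix $q$ so small that $B_1^\omega(q)>C$, $B_1^\mu(q)>1$ and $B_1^\nu(q)>1$.

Since $\int(1+g)^{1/2}\nu\,dg=\infty$, there is a $q'\in(0,q)$ with $B_{N-1}^\nu(q')=B_1^\nu(q)$. Then
$$B_{N-1}^\mu(q')-B_1^\mu(q)=B_1^\omega(q)-B_{N-1}^\omega(q')>0.$$
Increasing $q'$ slightly gives (D.1) with $d=1$ and $p=n-2$. ∎

## E Proof of Theorem 5

We may take $\sigma=1$ and orthonormal covariates $x_i$. Let the true model be $T=\{1,\dots,k\}$. The variables $z_i=x_i^Ty$ are independent, with law $N(0,1+n)$ for $i\le k$ and $N(0,1)$ otherwise.

Fix $g\in\{n,g_P\}$ and put $W_\ell=RSS_\ell+TSS/g$. The posterior probability of $\ell$ is proportional to $(1+g)^{-d_\ell/2}W_\ell^{-m}$. Since $RSS_T\sim\chi^2_{N-k}$ and $TSS-RSS_T\sim(1+n)\chi_k^2$,
$$W_T=W^0+O_P(\sqrt n),\qquad W^0=n-k+nk/g.$$
Put $\tau^0=a(g)W^0$. Then
$$\tau^0=\begin{cases}\log n+o(1),&g=n,\\ \log n+\log2-c/2+o(1),&g=g_P.\end{cases}\tag{E.1}$$

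### Concentration of $W_\ell$

Let $\varepsilon=(1-\rho)/2$. With probability tending to one, $W_T\le2n$ and $W_\ell\ge RSS_{\rm full}\ge\varepsilon n$ for all $\ell$. On this event, three facts hold for a large constant $C$ and all large $n$.

1. The models with $W_\ell>Cn$ have total posterior probability at most $2^p(1+g)^{k/2}(2/C)^m=o(1)$ times that of $T$.
2. If $W_\ell\le Cn$, $i\notin\ell$ and $z_i^2\ge8C\log n$, then adding $i$ multiplies the posterior probability by at least $(1+g)^{-1/2}e^{mz_i^2/(Cn)}\ge n^2$.
3. If $z_i^2\le\frac\varepsilon2\log n$, then adding $i$ to any model multiplies its posterior probability by at most $n^{-1/2}e^{mz_i^2/(\varepsilon n)}\le n^{-1/4}$.

Call a model *good* if it contains every $i$ with $z_i^2\ge8C\log n$, and at most $n^{4/5}$ indices with $z_i^2\le\frac\varepsilon2\log n$. By facts 1–3, every MAP model is good. By a union bound and Markov's inequality, the good models have posterior probability $1-o(1)$.

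For every good model,
$$|W_\ell-W_T|\le\sum_{i\le k}z_i^2\,1\{z_i^2<8C\log n\}+\sum_{k<i\le p}z_i^2\,1\{z_i^2>\tfrac\varepsilon2\log n\}+n^{4/5}\log n.$$
The first sum has expectation $O(n^{1/2}\log^{3/2}n)$, and the second has expectation $O(n^{1-\varepsilon/5})$. Hence $a(g)W_\ell=\tau^0+o_P(1)$, uniformly over good models.

### The selected models

Given the other coordinates of $\ell$, the posterior odds for including $i$ lie between
$$\left(\frac{1+z_i^2/W_\ell}{1+a(g)}\right)^m\quad\text{and}\quad\big\{(1+a(g))(1-z_i^2/W_\ell)_+\big\}^{-m}.$$
Fix $\eta>0$. With probability tending to one, for every good $\ell$ and every $i$, these odds are at least $e^{\eta/3}$ if $z_i^2\ge\tau^0+\eta$, and at most $e^{-\eta/3}$ if $z_i^2\le\tau^0-\eta$.

The MAP model therefore includes all indices of the first kind and none of the second. The same holds for the median probability model, because an inclusion probability is the posterior mean of the corresponding conditional probability.

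For fixed $b$, the number of inactive indices with $z_i^2\ge\log n+b$ is binomial, with mean asymptotic to $\rho e^{-b/2}\{2n/(\pi\log n)\}^{1/2}\to\infty$. Its ratio to its mean thus tends to 1 in probability. Using (E.1) and letting $\eta\downarrow0$,
$$V_P/V_Z\to e^{-(\log2-c/2)/2}=e^{c/4}/\sqrt2.$$

If $c\ne\log4$, choose $\eta$ smaller than half the limiting gap between the two thresholds in (E.1). The two selected models are then nested in the stated direction with probability tending to one. The inclusion is strict because the limit of $V_P/V_Z$ differs from 1. ∎
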